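# The Initialization Is a Prior: Sharp Support Recovery Thresholds for Implicit Regularization with Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Jayalal and Kalyani recover a row-sparse matrix from $L$ measurement vectors by gradient descent on $X=(g^{\odot2}\mathbf 1_L)\odot V$, started from small constants $g_i=\alpha_g$ and $V_{ij}=\alpha_V$. We ask what statistical effect this all-ones start retains as its scale vanishes. For large $L$ and signals far below the noise level, we determine the support recovery threshold of the gradient flow, including the constant. In the plane of row means and row energies the threshold is a line, whose slope is set by $\alpha_V/\alpha_g$. As this ratio varies, the lines are exactly the tangents to the information-theoretic boundary for Gaussian rows, which is a semicircle. Every ratio is therefore optimal for some prior. For constant positive rows, the balanced start succeeds at amplitudes smaller, by an unbounded factor, than any rotation-invariant method requires. The results hold for incoherent designs, and for random designs with $M\gg K\log N$ measurements once $L\ge K\log N$.

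## 1 Introduction

In the multiple measurement vector (MMV) problem one observes
$$Y=AX^\star+W,\qquad A\in\mathbb R^{M\times N},\quad X^\star\in\mathbb R^{N\times L},$$
and seeks the set $S$ of the $K$ nonzero rows of $X^\star$. Jayalal and Kalyani (2025) proposed IR-MMV, which minimizes the unpenalized squared loss over the factors of $X=(g^{\odot2}\mathbf 1_L)\odot V$. They report good F1 scores at low signal-to-noise ratio.

Neither the loss nor the factorization prefers a direction in $\mathbb R^L$. The initialization does, since every row of $V$ starts along $\mathbf 1_L$. The active rows in their synthetic experiments point along $\mathbf 1_L$ too. This raises a question: *does a vanishingly small all-ones initialization change which supports can be recovered, and is the balanced choice $\alpha_g=\sqrt{2L}\,\alpha_V$ the right one?*

Let $a$ and $b$ be the mean and the energy of an active row, each in units of its noise fluctuation (Definition 3.2). We prove that the flow recovers the support above the line
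$$a\sin\varphi+b\cos\varphi=\sqrt{2\log(N/K)},\qquad \tan\varphi=\frac{4\sqrt L\,\alpha_V}{\pi\,\alpha_g},\tag{1}$$
and fails below it. The line does not move as the initial scale tends to zero.

The contributions are as follows. (1) We compute when each row leaves the origin, and show that these times govern the coupled flow even while many rows are being fitted. (2) We prove both sides of the threshold (1), with a polynomially small initialization and a stopping time that does not use the noise variance. (3) We prove matching lower bounds. They show that a suitable ratio $\alpha_V/\alpha_g$ is optimal among all estimators, and that the balanced start can beat every rotation-invariant estimator by a factor of order $(L/(K\log N))^{1/4}$ in amplitude.

## 2 Related Works

**Implicit regularization for group sparsity:** The factorization $g_i^2v_i$ was studied by Li et al. (2023), who showed that its dynamics are not a mirror flow. They analyze the plain flow for orthogonal designs and an initialization aligned with the data. For coherence $O(1/K)$ they add weight normalization. Their entrywise error bounds have the order of the largest entry of $A^\top W$, so they identify a row only if it has an entry above that level. Jayalal and Kalyani (2025) compare the flow with a row-sparse reference trajectory, but do not determine which rows are learned. We treat the plain flow on non-orthogonal designs, allow all entries to be $o(\sigma)$, and obtain exact constants.

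**The role of the initialization:** Woodworth et al. (2020) and Azulay et al. (2021) showed that the shape of a small initialization affects the implicit bias. Declèves et al. (2026) show that pretrained initializations help support recovery in diagonal networks. The picture of small units racing to escape the origin appears in Razin et al. (2021), Pesme and Flammarion (2023), Kumar and Haupt (2024) and Kunin et al. (2025), and we borrow it. Here all $N$ rows finish the race at nearly the same time, so the outcome is decided by a lower-order term.

**Support recovery thresholds:** In Gaussian sequence models, thresholds for explicit selectors based on the mean or on the energy are well developed (Kolar et al., 2011; Butucea et al., 2018, 2023). These correspond to the two axes of our diagram. Thresholding an explicit combination of the two statistics would also attain (1). What is new, to our knowledge, is that unpenalized gradient flow implements this combination, with weights read from its initialization. Lower bounds obtained by randomly rotating the data go back to Ng (2004), who rotates features. We rotate the measurement vectors.

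## 3 Preliminaries

**Notations:** The rows of $X,V,X^\star$ are $x_i,v_i,x_i^\star\in\mathbb R^L$, and $e=\mathbf 1_L/\sqrt L$. The columns of $A$ have unit norm. We put $G=A^\top A$ and $Z=A^\top Y$, with rows $z_i$. A subscript $T\subset[N]$ selects rows of $X$ or $Z$ and columns of $A$. The entries of $W$ are independent $\mathcal N(0,\sigma^2)$, independent of $(A,X^\star)$. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. We write
$$h=\sqrt{2\log(N/K)},\qquad \omega=h/\sqrt L,\qquad \mathrm{F1}(\hat S)=\frac{2|\hat S\cap S|}{|\hat S|+K}.$$
For bounded $K$, convergence of F1 to one in probability means exact recovery w.h.p.

**Definition 3.1.** The coherence is $\mu=\max_{i\ne j}|G_{ij}|$. The restricted isometry constant is $\delta_n=\max_{|T|\le n}\|G_{TT}-I\|_{\rm op}$. Thus $\delta_2=\mu$ and $\delta_n\le n\mu$.

**Definition 3.2.** The *mean* and *energy* of row $i$ are
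$$a_i=\frac{\langle x_i^\star,e\rangle}{\sigma},\qquad b_i=\frac{\|x_i^\star\|^2}{\sigma^2\sqrt{2L}}.$$

**Assumption 3.3.** We have $1\le K\le N^{\gamma}$ for a fixed $\gamma<1$, and $L/\log N\to\infty$. One of the following holds.

- **(D1)** $A$ is deterministic and $K\mu\to0$.
- **(D2)** The columns of $A$ are independent, uniform on the sphere, and independent of $X^\star$. Both $M/(K\log N)$ and $ML/(K\log N)^2$ tend to infinity.

This assumption is in force throughout. It gives $h\asymp\sqrt{\log N}$ and $\omega\to0$.

## 4 IR-MMV with a General Initial Ratio

Let $\mathcal L=\|Y-AX\|_F^2$ with $x_i=g_i^2v_i$. Let $\lambda_i$ be the rows of $\Lambda=A^\top(Y-AX)$. The gradient flow is
$$\dot g_i=4g_i\langle\lambda_i,v_i\rangle,\qquad \dot v_i=2g_i^2\lambda_i,\qquad g_i(0)=\alpha_g>0,\quad v_i(0)=\alpha_V\mathbf 1_L.\tag{2}$$
It satisfies $\dot{\mathcal L}=-\|\dot g\|^2-\|\dot V\|_F^2$, so it exists for all time. Each $g_i$ stays positive. The quantity $\frac12g_i^2-\|v_i\|^2$ is conserved (Li et al., 2023; Jayalal and Kalyani, 2025), as (2) shows directly.

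We fix the *initial ratio* $\beta\in\mathbb R$ and its angle $\varphi\in(-\pi/2,\pi/2)$:
$$\beta=\sqrt{2L}\,\alpha_V/\alpha_g,\qquad \tan\varphi=2\sqrt2\,\beta/\pi .$$
The row-unbalancedness constant of Jayalal and Kalyani is $|1-\beta^2|\alpha_g^2/2$. Their algorithm takes $\beta=1$.

> **Algorithm 1 (IR-MMV flow with ratio $\beta$ and level $\kappa>1$).**
> 1. Put $r=\|Y\|_F/\sqrt M$ and $\ell=r(NL)^{-2}$.
> 2. Choose any $0<\alpha_g\le r^{1/3}(NL)^{-3}$, and set $\alpha_V=\beta\alpha_g/\sqrt{2L}$.
> 3. Run (2) until $\displaystyle t_\kappa=\frac{\pi}{4\sqrt2\,\alpha_gr}\Big(1-\frac{\kappa h}{\sqrt{2L}\cos\varphi}\Big)$.
> 4. Output $X(t_\kappa)$ and $\mathcal A(t_\kappa)$, where $\mathcal A(t)=\{i:\max_{s\le t}\|x_i(s)\|>\ell\}$.

We call the rows in $\mathcal A(t)$ *activated*. The sparsity enters only through $h$, and the proofs allow $h$ to be replaced by $(1+o(1))h$. If $K=N^{o(1)}$, one may therefore use $\sqrt{2\log N}$, and neither $K$ nor $\sigma$ is needed.

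The substitution $(Y,g,V,t)\mapsto(Y/r,\,r^{-1/3}g,\,r^{-1/3}V,\,r^{4/3}t)$ preserves (2), so we may study the dynamics with $r=1$. Put $\alpha=\alpha_g/\sqrt2$, $\tau=4\alpha t$, $w_i=v_i/\alpha$ and $q_i=g_i^2/(2\alpha^2)>0$. The conservation law gives
$$\frac{dw_i}{d\tau}=q_i\lambda_i,\qquad q_i=\|w_i\|^2+1-\beta^2,\qquad w_i(0)=\beta e,\qquad x_i=2\alpha^3q_iw_i.\tag{3}$$
We also write $\mathcal A(\tau)$ and $\mathcal L(\tau)$ in the rescaled time. Dots always denote $d/dt$.

## 5 Theoretical Analysis

The first three results are deterministic. We will verify later that noisy data, after normalization, satisfy
$$r=1,\qquad \max_i\big(\big|\|z_i\|-1\big|+|\langle z_i,e\rangle|\big)=O(\omega).\tag{4}$$
Define the *escape time* of row $i$ by
$$\theta_i=\frac{\psi_i}{\|z_i\|\sin\psi_i},\qquad \psi_i=\arccos\frac{\beta\langle z_i,e\rangle}{\|z_i\|}.$$
For the balanced start, $\psi_i$ is the angle between $z_i$ and $\mathbf 1_L$.

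**Lemma 5.1 (Escape times).** *Assume (4). Uniformly in $i$,*
$$\theta_i=\frac\pi2\Big(1-(\|z_i\|-1)-\frac{2\beta}{\pi}\langle z_i,e\rangle\Big)+O(\omega^2).\tag{5}$$
*No row reaches norm $\ell$ up to time $\tau_0=\min_i\theta_i-\omega$. At that time $w_i=s_i(z_i+o(1))$, where $1/s_i=\theta_i-\tau_0+o(\omega)$.*

*Proof sketch (details in Appendix A.1).* While all rows are small, $\lambda_i\approx z_i$. Then $w_i$ moves along a line, and (3) can be integrated. ∎

The flow thus ranks rows by $\|z_i\|+\frac{2\beta}\pi\langle z_i,e\rangle$. Under noise, the first term is about $\sqrt L$ times larger than the second, but their *fluctuations* have the same order. This is why the initial direction matters.

Once some rows have been fitted, they act on the others. A short push could turn a small row around just before it escapes, so bounds on the average interaction do not suffice. The next lemma gives control that is uniform in time.

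**Lemma 5.2 (Residual in fixed directions).** *Let $R=Y-AX$, and let $\Xi$ be any matrix with rows $\xi_i\in\mathbb R^L$. For every $t^*\ge0$,*
$$\sum_i\sup_{t\le t^*}\big(\|R(t)\xi_i\|^2-\|R(0)\xi_i\|^2\big)\le\|\Xi\|_{\rm op}^2\int_0^{t^*}\sum_k\frac{\|v_k\|^2}{g_k^2}\,\dot g_k^2\,dt .$$

*Proof sketch (details in Appendix A.2).* Differentiate and complete the square in each row. ∎

Under balancedness, the integral is at most half the decrease of the loss. The residual may rise in individual directions, but all directions share one budget.

**Theorem 5.3 (Order of activation).** *Assume (4). Let $1\le n\le N$ satisfy $\delta_{2n}\to0$. Let $\tau^*\le\pi/2+O(\omega)$ be such that $T=\mathcal A(\tau^*)$ has at most $n$ elements. Fix $\varepsilon>0$.*

*(a) Uniformly on $[0,\tau^*]$, $\ \mathcal L-\|Y\|_F^2=\|X_T-Z_T\|_F^2-|T|+o(n)$.*

*(b) Only $o(n)$ of the rows with $\theta_i\ge\tau^*+\varepsilon\omega$ reach norm $\ell$ during $[0,\tau^*]$.*

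*(c) Let $I$ be a set of at most $n$ rows with $\theta_i\le\tau^*-\varepsilon\omega$. Suppose that $\Xi$ has unit rows $(\xi_i)_{i\in I}$, with $\max_I\|\xi_i-z_i\|\to0$ and $n\mu^2\|\Xi\|_{\rm op}^2\to0$. Then $\mathcal L(\tau^*)\le\|Y\|_F^2-|I|+o(n)$.*

*Proof sketch (details in Appendix A.3).* Restricted isometry limits how many rows can be accelerated. Lemma 5.2 limits how many can be delayed. Each row that escapes is then fitted, and lowers the loss by about one. ∎

We can now state the main result. Let $X^{\rm or}$ be the least-squares fit on the true support.

**Theorem 5.4 (Sharp threshold).** *Suppose that $\max_{i\in S}(|a_i|+b_i)=O(h)$, and put $\Delta_i=a_i\sin\varphi+b_i\cos\varphi$. Fix $\kappa>1$. The following limits hold in probability.*

*(i) $|\mathcal A(t_\kappa)\setminus S|/K\to0$.*

*(ii) If $\min_S\Delta_i\ge\kappa'h$ for a fixed $\kappa'>\kappa$, then*
$$\mathrm{F1}(\mathcal A(t_\kappa))\to1\qquad\text{and}\qquad \|X(t_\kappa)-X^{\rm or}\|_F/\|X^{\rm or}\|_F\to0 .$$

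*(iii) If $\max_S\Delta_i\le\kappa'h$ for a fixed $\kappa'<1$, then $\sup_{t\ge0}\mathrm{F1}(\mathcal A(t))\to0$.*

*Proof sketch (details in Appendix B).* By (5), rows are ranked by $\Delta_i+U_i$, where $U_i$ is nearly standard normal. Only $o(K)$ null rows score above $(1+\varepsilon)h$, while many more than $K$ score above $(1-\varepsilon)h$. Theorem 5.3 transfers this ranking to the flow. ∎

To assess optimality, consider the *Gaussian row model*. Here $S$ is a uniformly random $K$-set, and the entries of the active rows are independent $\mathcal N(m,\nu^2)$ with $\nu\ge0$. Put
$$a=m\sqrt L/\sigma,\qquad b=\nu^2\sqrt{L/2}\,/\sigma^2 .$$
An estimator is *rotation-invariant* if $\hat S(A,YO)=\hat S(A,Y)$ for every orthogonal $O$. Examples are the group Lasso, and M-OMP and M-FOCUSS with Euclidean row norms, at any fixed values of their tuning parameters.

**Theorem 5.5 (Lower bounds).** *In the Gaussian row model, suppose that $a^2+b^2\le(\rho+o(1))h^2$ for a fixed $\rho\ge0$. Then every estimator, even one that knows $K,m,\nu,\sigma$, satisfies*
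$$\mathbb E\,\mathrm{F1}(\hat S)\le\frac{2\rho}{1+\rho}+o(1).$$
*For rotation-invariant estimators, the same holds with $(b+a^2\sqrt{K/L})^2$ in place of $a^2+b^2$.*

*Proof sketch (details in Appendix C).* Bound the divergence from pure noise and apply a Fano-type argument. For invariant estimators, rotate the data at random first. ∎

**Corollary 5.6 (Optimality).** *In the Gaussian row model, let $(a,b)=(a_0,b_0)h$ with $a_0,b_0$ fixed, and put $c_0=(a_0^2+b_0^2)^{1/2}$.*

*(i) If $c_0<1$, no estimator achieves $\mathrm{F1}\to1$.*

*(ii) If $1<\kappa<c_0$, Algorithm 1 achieves $\mathrm{F1}\to1$ for some $\beta$. When $b_0>0$, one can take*
$$\beta=\frac\pi2\cdot\frac{m\sigma}{\nu^2}.$$

*(iii) Fix $J$, and run Algorithm 1 with the angles $\varphi_j=-\frac\pi2+(j-\frac12)\frac\pi J$ for $j\le J$. The union of the $J$ output sets achieves $\mathrm{F1}\to1$ whenever $c_0\cos\frac{\pi}{2J}>\kappa>1$.*

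The proof is in Appendix C. Part (ii) says that choosing the unbalancedness amounts to choosing the mean-to-variance ratio of a prior. Part (iii) approaches the optimal boundary without knowing that prior.

## 6 The Balanced Start and Constant Rows

We return to $\beta=1$. Here $\sin^2\varphi=8/(8+\pi^2)$, so $\varphi\approx42^\circ$. Mean and energy receive almost equal weight.

**Corollary 6.1.** *Let $\beta=1$ in the Gaussian row model.*

*(i) In the setting of Corollary 5.6, if $a_0\ge0$ and $c_0>\sqrt{1+\pi^2/8}\approx1.495$, then Algorithm 1 achieves $\mathrm{F1}\to1$ for $\kappa$ close enough to one.*

*(ii) Let every active row equal $m\mathbf 1_L$, where $m=c\,m_*$ for a fixed $c\in\mathbb R$ and*
$$m_*=\sigma\sqrt{\Big(2+\frac{\pi^2}4\Big)\frac{\log(N/K)}{L}}.$$
*If $1<\kappa<c$, then $\mathrm{F1}(\mathcal A(t_\kappa))\to1$. If $c<1$, then $\sup_t\mathrm{F1}(\mathcal A(t))\to0$.*

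*(iii) For active rows $m\mathbf 1_L$, every rotation-invariant estimator has $\mathbb E\,\mathrm{F1}\to0$ whenever*
$$|m|=o\Big(m_*\big(L/(K\log N)\big)^{1/4}\Big).$$

The proof is in Appendix C. When $L\gg K\log N$, the flow recovers the support of rows $2m_*\mathbf 1_L$, while no rotation-invariant method achieves an F1 score bounded away from zero. Reversing the sign of the signal sends the flow's F1 score from one to zero. In this regime, a benchmark with positive constant rows measures the prior in the initialization as well as the bias toward sparsity.

## 7 Conclusion

The all-ones initialization of IR-MMV keeps a first-order statistical effect however small it is. Its direction supplies a prior mean, and its unbalancedness sets the weight of that mean against the row energy. With the right weight, the flow attains the information-theoretic threshold.

The results concern gradient flow with $L\gg\log N$ and signals within a constant factor of the threshold scale. They give no step-size bound for gradient descent and no numerical prediction for small $L$. They are also statements about the support: at this noise level, even $X^{\rm or}$ is not a consistent estimate of $X^\star$.

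## A Characterization of the Gradient Flow

In A.1 and A.3 we have $r=1$. We repeatedly use $\alpha\le(NL)^{-3}$, $n\le N$ and $\omega\ge L^{-1/2}$. Put $\eta=N\ell=1/(NL^2)$, so that $\eta=o(\omega)$. All estimates are uniform in the row index and in time.

### A.1 Proof of Lemma 5.1

By (4), $\psi_i=\pi/2-\beta\langle z_i,e\rangle+O(\omega^2)$ and $\sin\psi_i=1+O(\omega^2)$. This gives (5).

For $s\ge0$ let
$$Q_i(s)=1+2\beta\langle z_i,e\rangle s+\|z_i\|^2s^2=(1+O(\omega))(1+s^2).$$
Since $\int_0^\infty(1+2s\cos\psi+s^2)^{-1}ds=\psi/\sin\psi$, we have $\theta_i=\int_0^\infty ds/Q_i(s)$.

Initially every row has norm $2|\beta|\alpha^3<\ell$. Let $\tau'$ be the first time some row has norm $\ell$, and consider $\tau\le\min(\tau_0,\tau')$. Then $\|\lambda_i-z_i\|\le\eta$. Put $s_i=\int_0^\tau q_i$. Because $q_i>0$, equation (3) gives
$$w_i=\beta e+s_i(z_i+O(\eta)),\qquad \frac{ds_i}{d\tau}=q_i=(1+O(\eta))\,Q_i(s_i).$$
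Separating variables,
$$(1+O(\omega))\arctan(1/s_i)=\int_{s_i}^\infty\frac{ds}{Q_i(s)}=\theta_i-\tau+O(\eta).$$
The right side is at least $\omega-O(\eta)$. Hence $s_i\le2/\omega$, and $\|x_i\|=O(\alpha^3\omega^{-3})=o(\ell)$. Therefore $\tau'>\tau_0$.

At $\tau_0$ the right side is $O(\omega)$, by (5). So $1/s_i=\theta_i-\tau_0+o(\omega)$. In particular $s_i\to\infty$, which gives $w_i=s_i(z_i+o(1))$. ∎

### A.2 Proof of Lemma 5.2

By (2), $\dot x_k=2g_k\dot g_kv_k+2g_k^4\lambda_k$. For $\xi\in\mathbb R^L$, put $P_k=g_k^2\langle\lambda_k,\xi\rangle$ and $D_k=(\dot g_k/g_k)\langle v_k,\xi\rangle$. Then
$$\frac d{dt}\|R\xi\|^2=-2\sum_k\langle\lambda_k,\xi\rangle\langle\dot x_k,\xi\rangle=\sum_k(-4P_k^2-4P_kD_k)\le\sum_kD_k^2 .$$
The right side is nonnegative, so its integral over $[0,t^*]$ bounds the supremum of the increase. Sum over $\xi=\xi_i$, and use $\sum_i\langle v_k,\xi_i\rangle^2\le\|\Xi\|_{\rm op}^2\|v_k\|^2$. ∎

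### A.3 Proof of Theorem 5.3

**Part (a).** On $[0,\tau^*]$, rows outside $T$ have norm at most $\ell$. Their norms therefore sum to at most $\eta$. Expand $\mathcal L-\|Y\|_F^2=\|AX\|_F^2-2\langle Z,X\rangle$ and use $\delta_{2n}\to0$ to get
$$\mathcal L-\|Y\|_F^2=(1+o(1))\|X_T\|_F^2-2\langle Z_T,X_T\rangle+O(\eta).\tag{6}$$
In the same way, for every unit vector $\xi$,
$$\|R\xi\|^2-\|Y\xi\|^2=(1+o(1))\|X_T\xi\|^2-2\langle Z_T\xi,X_T\xi\rangle+O(\eta).\tag{7}$$
At time zero both left sides are $O(\eta)$. The loss decreases and $\|Z_T\|_F^2=(1+o(1))|T|$, so (6) gives $\|X_T\|_F^2=O(n)$. Completing the square in (6) proves (a).

We record some consequences. The loss decreases by $O(n)$ on $[0,\tau^*]$. With $E_i=\sum_{k\in T\setminus\{i\}}G_{ik}x_k$, we have
$$\lambda_i=z_i-x_i-E_i+O(\eta),\qquad \|E_J\|_F\le\delta_{2n}\|X_T\|_F=o(\sqrt n)\quad\text{for }|J|\le n.\tag{8}$$
The second bound holds because $E_J=(G-I)_{JT}X_T$. Finally, $\|x_k\|=g_k^2\|v_k\|=O(\sqrt n)$ and $g_k^2=2\|v_k\|^2+O(\alpha^2)$. Hence
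$$\|\lambda_k\|^2=O(n),\qquad g_k^2+\|v_k\|^2=O(n^{1/3}).\tag{9}$$

**Part (b).** Suppose that $\theta_i\ge\tau^*+\varepsilon\omega$ and that row $i$ first reaches norm $\ell$ at $\tau'\le\tau^*$. By Lemma 5.1, $\tau'>\tau_0$.

Put $p=1/\|w_i\|$. Then $p(\tau_0)=\theta_i-\tau_0+o(\omega)$. Also $p(\tau')=O(\alpha\ell^{-1/3})=o(\omega)$. Let $\tau''$ be the last time in $[\tau_0,\tau']$ at which $\|w_i\|=\|w_i(\tau_0)\|$. On $[\tau'',\tau']$ we have $p=O(\omega)$ and $\|x_i\|\le\ell$. There, (3) and (8) give
$$|dp/d\tau|\le\big(1+(1-\beta^2)p^2\big)\|\lambda_i\|\le(1+o(1))(1+\|E_i\|).$$
Integrating,
$$\theta_i-\tau_0-o(\omega)\le(1+o(1))\Big(\tau^*-\tau_0+\int_{\tau_0}^{\tau^*}\|E_i\|\,d\tau\Big).$$
Since $\tau^*-\tau_0=O(\omega)$, the integral is at least $\varepsilon\omega/2$.

For any set $J$ of at most $n$ such rows, Minkowski's inequality and (8) yield
$$\sqrt{|J|}\,\varepsilon\omega/2\le\int_{\tau_0}^{\tau^*}\|E_J\|_F\,d\tau=o(\omega\sqrt n).$$
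So $|J|=o(n)$. In particular there cannot be $n$ such rows, and we may take $J$ to be all of them.

**Part (c).** We may assume $I\neq\emptyset$, so that $\tau^*>\tau_0$ and $\|\Xi\|_{\rm op}\ge1$.

*Step 1: most rows are never pushed back.* We have $\|v_k\|^2\le g_k^2/2+\alpha^2\beta^2$ and $\dot g_k/g_k=4\langle\lambda_k,v_k\rangle$. By (9),
$$\frac{\|v_k\|^2}{g_k^2}\dot g_k^2\le\tfrac12\dot g_k^2+O(\alpha^2n^{4/3}).$$
With $t^*=\tau^*/(4\alpha)$, the integral in Lemma 5.2 is therefore $O(n)+O(\alpha Nn^{4/3})=O(n)$.

By (7), for an absolute constant $C$,
$$\sup_{[0,\tau^*]}\|X_T\xi_i\|^2\le C\Big(\|Z_T\xi_i\|^2+\sup_{[0,\tau^*]}\big(\|R\xi_i\|^2-\|R(0)\xi_i\|^2\big)+\eta\Big).$$
By Lemma 5.2 and $\sum_i\|Z_T\xi_i\|^2\le\|\Xi\|_{\rm op}^2\|Z_T\|_F^2$, the sum over $I$ is $O(n\|\Xi\|^2_{\rm op})$. Cauchy–Schwarz gives $\langle E_i,\xi_i\rangle^2\le n\mu^2\|X_T\xi_i\|^2$. Thus
$$\sum_{i\in I}\sup_{[0,\tau^*]}\langle E_i,\xi_i\rangle^2=O(n^2\mu^2\|\Xi\|_{\rm op}^2)=o(n).$$
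By Markov's inequality, there is $I'\subset I$ with $|I\setminus I'|=o(n)$ such that $\langle E_i,\xi_i\rangle=o(1)$ uniformly on $I'\times[0,\tau^*]$.

*Step 2: these rows escape on time.* Fix $i\in I'$. Put $y=\langle w_i,\xi_i\rangle$ and $y_*=\omega/(\alpha n^{1/3})$. Lemma 5.1 gives $1/y(\tau_0)=\theta_i-\tau_0+o(\omega)$. Hence $y(\tau_0)\asymp1/\omega$ and $y(\tau_0)<y_*$.

Whenever $y(\tau_0)\le y\le y_*$, (9) gives $\langle x_i,\xi_i\rangle=\alpha g_i^2y=O(\omega)$. In that range, (3) and (8) imply
$$dy/d\tau=q_i(1+o(1))\ge(1-o(1))\,y^2 .$$
So $y$ reaches $y_*$ by time $\tau_0+(1+o(1))/y(\tau_0)=\theta_i+o(\omega)$. It cannot cross $y_*$ downward before $\tau^*$. Consequently
$$g_i^2\ge2\alpha^2(y_*^2-\beta^2)\ge\omega^2n^{-2/3}\qquad\text{on }[\tau^*-\varepsilon\omega/2,\ \tau^*].$$

*Step 3: these rows are fitted.* This interval has length $\varepsilon\omega/(8\alpha)$ in the original time, and the loss decreases by $O(n)$. So it contains an instant at which $\|\dot V\|_F^2=O(n\alpha/\omega)$. At that instant, $\dot v_i=2g_i^2\lambda_i$ and (9) give
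$$\|\Lambda_{I'}\|_F^2=O(\alpha n^{7/3}\omega^{-5})=o(1),$$
$$\langle X,\Lambda\rangle^2=\tfrac14\langle V,\dot V\rangle^2=O(\alpha Nn^{4/3}/\omega)=o(1).$$
The first bound and (8) give $\|X_{I'}-Z_{I'}\|_F^2=o(n)$. Hence $\|X_T\|_F^2\ge\|X_{I'}\|_F^2-n\ell^2\ge|I|-o(n)$. The second bound then gives
$$\mathcal L-\|Y\|_F^2=-\|AX\|_F^2-2\langle X,\Lambda\rangle\le-|I|+o(n).$$
The loss is no larger at $\tau^*$. ∎

## B Supporting Lemmas and the Proof of Theorem 5.4

By scaling, take $\sigma=1$. Let $\zeta_i$ be the rows of $A^\top W$. Given $A$, they are jointly Gaussian with $\mathbb E\,\zeta_i\zeta_j^\top=G_{ij}I_L$. Let $\zeta_i^\perp$ be the component orthogonal to $e$, and define
$$U_i=\sqrt2\cos\varphi\,\big(\|\zeta_i^\perp\|-\sqrt L\big)+\sin\varphi\,\langle\zeta_i,e\rangle,\qquad \xi_i=\zeta_i/\|\zeta_i\|.$$
Gaussian concentration and a union bound give, w.h.p.,
$$\max_i\big(|\langle\zeta_i,e\rangle|+\big|\|\zeta_i^\perp\|-\sqrt L\big|\big)=O(h).\tag{10}$$

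We use three further standard facts (Vershynin, 2018).

- **Gaussian matrices.** The singular values of a standard Gaussian $p\times k$ matrix, $p\ge k$, lie within $\sqrt k+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$. A union bound and column normalization give $\delta_n=O(\sqrt{n\log N/M})$ w.h.p. under (D2), for $n=O(K)$.
- **Concentration on the sphere.** If $u$ is uniform on the unit sphere of $\mathbb R^M$ and $H$ is a fixed matrix, then $\|H^\top u\|\le C\|H\|_F\sqrt{\log N/M}$ with probability at least $1-N^{-2}$.
- **Slepian's inequality.** Of two centered Gaussian processes with equal variances, the one with entrywise smaller covariances has the stochastically larger supremum.

**Lemma B.1 (Design).** *Let $n$ be a fixed integer multiple of $K$, and put $d_i=\sum_{k\in S\setminus\{i\}}G_{ik}x_k^\star$. Then $K/M\to0$. Moreover, w.h.p.,*
$$\delta_{2n}=o(1),\qquad \max_i|\langle d_i,e\rangle|=o(h),\qquad \max_i\|d_i\|^2=o(h\sqrt L),\qquad n\mu^2\max_{|I|\le n}\|\Xi_I\|_{\rm op}^2=o(1),$$
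*where $\Xi_I$ has rows $(\xi_i)_{i\in I}$.*

*Proof.* By hypothesis, $|\langle x_k^\star,e\rangle|=O(h)$ and $\|x_k^\star\|^2=O(h\sqrt L)$.

Under (D1), the four bounds follow from $\delta_{2n}\le2n\mu$, the triangle inequality and $\|\Xi_I\|_{\rm op}^2\le n$. For each fixed integer $C$, we eventually have $\delta_{CK}<1$, which forces $M\ge CK$. So $K/M\to0$.

Under (D2), the first fact gives $\delta_{2n}=o(1)$ and $\mu^2=O(\log N/M)$. For $d_i$, condition on the other columns. Apply the second fact to column $i$, with $H=A_{S\setminus\{i\}}X^\star_{S\setminus\{i\}}$ and then with $He$. When $\delta_K\le1$, we have $\|H\|_F^2=O(Kh\sqrt L)$ and $\|He\|^2=O(Kh^2)$. A union bound over $i$ and $K\log N/M\to0$ give both bounds on $d_i$.

Finally, $A_I^\top W$ is distributed as $G_{II}^{1/2}$ times a standard Gaussian matrix. The first fact, a union bound over $I$, and (10) give $\max_I\|\Xi_I\|_{\rm op}^2=O(1+n\log N/L)$. The last quantity in the lemma is thus
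$$O\Big(\frac{K\log N}M\Big(1+\frac{K\log N}L\Big)\Big)=o(1).\qquad∎$$

**Lemma B.2 (Scores).** *W.h.p. the normalized data $Y/r$ satisfy (4). With $\Delta_i=0$ off $S$, their escape times satisfy, uniformly in $i$,*
$$\theta_i=\tau(\Delta_i+U_i)+o(\omega),\qquad\text{where}\quad \tau(u)=\frac\pi2\Big(1-\frac u{\sqrt{2L}\cos\varphi}\Big).$$
*Moreover $\max_i\|z_i/r-\xi_i\|=o(1)$.*

*Proof.* Write $z_i=\tilde x_i+\zeta_i$ with $\tilde x_i=x_i^\star+d_i$. Lemma B.1 gives
$$\langle\tilde x_i,e\rangle=a_i+o(h),\qquad \|\tilde x_i\|^2=\sqrt{2L}\,b_i+o(h\sqrt L).$$
Since $\tilde x_i$ is independent of $W$, w.h.p. $|\langle\tilde x_i,\zeta_i\rangle|=O(h\|\tilde x_i\|)=o(h\sqrt L)$ for all $i$. With (10), this gives $\|z_i\|^2=\|\zeta_i^\perp\|^2+\sqrt{2L}\,b_i+o(h\sqrt L)$. Therefore
$$\|z_i\|=\|\zeta_i^\perp\|+b_i/\sqrt2+o(h),\qquad \langle z_i,e\rangle=\langle\zeta_i,e\rangle+a_i+o(h).$$

Next, $\|AX^\star\|_F^2=O(Kh\sqrt L)$, so
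$$Mr^2=ML+O_P(\sqrt{ML})+O_P(Kh\sqrt L).$$
As $K/M\to0$, we get $r=\sqrt L+o(h)$ w.h.p. Dividing by $r$ proves (4). Substituting into (5), with $2\beta/\pi=\tan\varphi/\sqrt2$, gives the formula for $\theta_i$. The last claim follows from $\|\tilde x_i\|=o(\sqrt L)$. ∎

**Lemma B.3 (Counts).** *Fix $\varepsilon\in(0,1)$, and let $n$ be a fixed integer multiple of $K$. W.h.p.:*

*(a) only $o(K)$ rows of $S$ have $|U_i|>\varepsilon h$;*

*(b) only $o(K)$ rows outside $S$ have $U_i>(1+\varepsilon)h$;*

*(c) at least $n$ rows outside $S$ have $U_i>(1-\varepsilon)h$.*

*Proof.* Each $U_i$ has the same law, with bounded second moment. Markov's inequality gives (a).

Let $\chi=\|\zeta_i^\perp\|$ and $\bar U=\cos\varphi\,(\chi^2-L)/\sqrt{2L}+\sin\varphi\,\langle\zeta_i,e\rangle$. The two terms are independent, and $\chi^2$ is chi-squared with $L-1$ degrees of freedom. Since $h=o(\sqrt L)$, their moment generating functions give
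$$h^{-2}\log\mathbb E\,e^{sh\bar U}\to s^2/2\qquad\text{for every real }s.$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998), $h^{-2}\log\mathbb P(\bar U>ch)\to-c^2/2$ for each $c>0$.

Also $\bar U-U_i=\cos\varphi\,(\chi-\sqrt L)^2/\sqrt{2L}\ge0$. This exceeds any fixed positive multiple of $h$ with probability $e^{-\Omega(h\sqrt L)}$, which is negligible at speed $h^2$. Hence
$$\mathbb P(U_i>ch)=(K/N)^{c^2+o(1)}.\tag{11}$$
Markov's inequality now gives (b).

For (c), condition on $A$. Form $2n$ disjoint groups of $\lfloor(N-K)/(2n)\rfloor$ rows outside $S$. Let
$$\mathcal P=\{\sqrt2\cos\varphi\,u+\sin\varphi\,e:\ u\perp e,\ \|u\|=1\}.$$
Then $\max_{p\in\mathcal P}\langle\zeta_j,p\rangle=U_j+\sqrt{2L}\cos\varphi$, and $\|p\|^2\le2$ on $\mathcal P$. For $j$ in one group and $p\in\mathcal P$, compare the processes
$$\langle\zeta_j,p\rangle+\sqrt{2\mu}\,\gamma_j\qquad\text{and}\qquad\langle\zeta'_j,p\rangle+\sqrt{2\mu}\,\gamma_0 ,$$
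where the $\zeta_j'$, $\gamma_j$ and $\gamma_0$ are fresh independent standard Gaussians.

Their covariances agree at equal row indices. At distinct indices $j,k$, the first has covariance $G_{jk}\langle p,p'\rangle\le2\mu$, and the second has covariance $2\mu$. The added scalar terms are uniformly $o(h)$ w.h.p., because $\mu\to0$.

Each group has size of order $N/K$. By (11), the maximum of that many independent copies of $U_j$ exceeds $(1-\varepsilon/2)h$ w.h.p. Slepian's inequality then shows that $\max_jU_j>(1-\varepsilon)h$ with probability $1-o(1)$, uniformly over the groups. By Markov's inequality, at least half of the groups succeed w.h.p. ∎

### B.1 Proof of Theorem 5.4

We work on the events of these lemmas and normalize to $r=1$. The time $t_\kappa$ becomes $\tau(\kappa h)$. By Lemma B.2, a gap of a fixed multiple of $h$ in $\Delta_i+U_i$ gives a gap of a fixed multiple of $\omega$ in $\theta_i$. By Lemmas B.1 and B.2, the vectors $\xi_i$ satisfy the conditions of Theorem 5.3(c) for every $I$ with $|I|\le n$.

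Let $\bar\tau_k=\sup\{\tau:|\mathcal A(\tau)|\le k\}$. Activation is defined by a strict inequality, so $|\mathcal A(\bar\tau_k)|\le k$ whenever $\bar\tau_k$ is finite.

**(i)** Take $n=2K$ and $\tau^*=\min(\bar\tau_{2K},\tau(\kappa h))$. By Lemma B.3(b) and Theorem 5.3(b), only $o(K)$ rows outside $S$ reach norm $\ell$ by time $\tau^*$. So at most $2K$ rows do in total. By continuity, all other rows stay below $\ell$ slightly beyond $\tau^*$. Hence $\bar\tau_{2K}>\tau^*$, which means $\tau^*=\tau(\kappa h)$. This proves (i).

**(ii)** Keep this $\tau^*$, and let $T=\mathcal A(\tau^*)$. The set
$$I=\{i\in S:U_i\ge-(\kappa'-\kappa)h/2\}$$
has $K-o(K)$ elements by Lemma B.3(a). Parts (a) and (c) of Theorem 5.3 give
$$\|X_T-Z_T\|_F^2+K-|T|\le o(K).$$
Now $K-|T|=|S\setminus T|-|T\setminus S|$, and $|T\setminus S|=o(K)$ by (i). So both $|S\setminus T|$ and $\|X_T-Z_T\|_F^2$ are $o(K)$. This gives $\mathrm{F1}\to1$.

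It also shows that $X$ is within $o(\sqrt K)$ of $Z_S$ padded with zero rows. Finally, $X^{\rm or}_S=G_{SS}^{-1}Z_S$, while $\delta_K\to0$ and $\|Z_S\|_F^2=(1+o(1))K$. The second limit follows.

**(iii)** Fix an integer $B\ge1$, put $n=2BK$, and choose $\max(\kappa',0)<\kappa_1<\kappa_2<1$. Lemma B.3(c) provides a set $I$ of $n$ rows outside $S$ with $U_i>\kappa_2h$.

Suppose that $|\mathcal A(\tau(\kappa_1h))|\le BK$. At that time, Theorem 5.3(c) would give $\mathcal L-\|Y\|_F^2\le-2BK+o(K)$. Theorem 5.3(a) would give $\mathcal L-\|Y\|_F^2\ge-BK-o(K)$. This is impossible for large $N$. Therefore $\bar\tau_{BK}\le\tau(\kappa_1h)$.

Apply Theorem 5.3(b) with $\tau^*=\bar\tau_{BK}$. Together with Lemma B.3(a), it gives $|\mathcal A(\tau^*)\cap S|=o(K)$. So F1 is $o(1)$ at all times up to $\tau^*$. At later times $|\mathcal A|>BK$, so F1 is at most $2/(B+1)$. Since $B$ is arbitrary, (iii) follows. ∎

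## C Proofs of Theorem 5.5 and the Corollaries

### C.1 Proof of Theorem 5.5

Take $\sigma=1$, and condition on a design with $\delta_K=o(1)$. Let $P_S$ be the law of $Y$ given $S$, and let $P_0$ be the law of $W$.

*Step 1: reduction to a divergence bound.* Suppose that $\mathrm{KL}(P_S\|P_0)\le(\rho+o(1))Kh^2/2$ for all $S$. An output with more than $hK$ elements has $\mathrm{F1}\le2/h$, so we may replace such outputs by $\emptyset$.

We use the inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$. Take $P$ to be the joint law of $(S,Y)$, take $Q=\mathrm{Unif}\otimes P_0$, and take $f=|\hat S\cap S|\log(N/K)$.

Under $Q$, the overlap given $\hat S$ is hypergeometric, with $K$ draws and success fraction at most $hK/N$. Its moment generating function is at most the binomial one (Hoeffding, 1963). So $\mathbb E_Qe^f\le(1+h)^K$.

Since $\log(N/K)=h^2/2$, the fraction $p=|\hat S\cap S|/K$ satisfies $\mathbb Ep\le\rho+o(1)$. As $\mathrm{F1}\le2p/(1+p)$, Jensen's inequality gives the stated bound.

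*Step 2: arbitrary estimators.* Under $P_S$, the columns of $Y$ are independent $\mathcal N(mA_S\mathbf 1,\Sigma)$, where $\Sigma=I+\nu^2A_SA_S^\top$. Let $Q_S$ be the same law with $m=0$. From $x-\log(1+x)\le x^2/2$ for $x\ge0$,
$$\mathrm{KL}(Q_S\|P_0)\le\tfrac L4\nu^4\|G_{SS}\|_F^2=(1+o(1))Kb^2/2 .$$
The mean adds $a^2\|A_S\mathbf 1\|^2/2=(1+o(1))Ka^2/2$. Step 1 applies.

*Step 3: invariant estimators.* We may replace $Y$ by $YO$, with $O$ an independent Haar orthogonal matrix. The resulting law $\bar P_S$ is that of $aA_S\mathbf 1u^\top+\Sigma^{1/2}W$, where $u$ is uniform on the unit sphere of $\mathbb R^L$.

Let $u'$ be an independent copy of $u$, and put $s=a^2\|\Sigma^{-1/2}A_S\mathbf 1\|^2\le(1+o(1))Ka^2$. Jensen's inequality and a Gaussian integration give
$$\mathrm{KL}(\bar P_S\|Q_S)\le\log\mathbb E_{Q_S}\Big(\frac{d\bar P_S}{dQ_S}\Big)^2=\log\mathbb E\,e^{s\langle u,u'\rangle}\le\frac{s^2}{2L}.$$
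Moreover, using $\nu^2=b\sqrt{2/L}$,
$$\mathbb E_{\bar P_S}\log\frac{dQ_S}{dP_0}=\mathrm{KL}(Q_S\|P_0)+\frac{a^2}2(A_S\mathbf 1)^\top(I-\Sigma^{-1})A_S\mathbf 1\le(1+o(1))\frac K2\Big(b^2+a^2b\sqrt{2/L}\Big).$$
Adding the two bounds gives
$$\mathrm{KL}(\bar P_S\|P_0)\le(1+o(1))\frac K2\Big(b+a^2\sqrt{K/L}\Big)^2 .$$
Step 1 applies again. ∎

### C.2 Proof of Corollary 5.6

Part (i) is Theorem 5.5 with $\rho=c_0^2<1$.

For the other parts, note that $\nu/\sigma\to0$. Gaussian concentration then gives $a_i=a+o(h)$ and $b_i=b+o(h)$ uniformly on $S$, w.h.p. Write $(a_0,b_0)=c_0(\sin\varphi_0,\cos\varphi_0)$ with $|\varphi_0|\le\pi/2$. Then
$$\Delta_i=\big(c_0\cos(\varphi-\varphi_0)+o(1)\big)h .$$

For (ii), apply Theorem 5.4(ii) conditionally on $X^\star$, with $\varphi$ close enough to $\varphi_0$. If $b_0>0$ we may take $\varphi=\varphi_0$. Then $\tan\varphi=a/b=\sqrt2\,m\sigma/\nu^2$, which gives the stated $\beta$.

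For (iii), some $\varphi_j$ lies within $\pi/(2J)$ of $\varphi_0$. That run finds $K-o(K)$ true rows. By Theorem 5.4(i), each of the $J$ runs adds only $o(K)$ false rows. ∎

### C.3 Proof of Corollary 6.1

For $\beta=1$ we have $\cos\varphi>\sin\varphi=(1+\pi^2/8)^{-1/2}$. If $a_0\ge0$, then $a_0\sin\varphi+b_0\cos\varphi\ge c_0\sin\varphi$. Theorem 5.4(ii) gives (i).

In (ii), $a_i\sin\varphi=ch$ and $b_i=a_i^2/\sqrt{2L}=o(h)$. So $\Delta_i=(c+o(1))h$, and parts (ii) and (iii) of Theorem 5.4 apply.

In (iii), $b=0$, and the hypothesis says that $a^2\sqrt{K/L}=o(h)$. Theorem 5.5 applies with $\rho=0$. ∎
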